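# Rates in expectation for inertial stochastic Bregman ADMMs under local error bounds: the exact worst case, linear convergence from almost every start, and sharp stepsize thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variance-reduced methods for nonconvex problems are often stated to converge linearly in expectation under a local error bound. In this paper, we determine when this is true. In the worst case the error bound gives nothing: every summable sequence is eventually a lower bound for the expected squared residual on some smooth two-dimensional finite sum with three nondegenerate critical points, although almost every sample path converges linearly. We then prove that an inertial stochastic Bregman alternating direction method of multipliers (ADMM), with suitable parameters, does converge linearly in expectation, to a local minimizer, from almost every start. For the stochastic variance-reduced gradient (SVRG) and stochastic recursive gradient (SARAH) methods with epoch length $m$ and $L$-smooth components, we find the exact stepsize threshold for this property. It is asymptotic to $\ln(3/2)/(mL)$ for SVRG and to $\pi^2/(8m^2L)$ for SARAH. Under an algebraic condition on the component Hessians, the linear rate holds from every start, and the exact threshold for the stepsize $\eta$ becomes $(1+\eta L)^m=2$.

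**Keywords:** convergence in expectation; local error bound; stochastic ADMM; variance-reduced gradient; saddle points

**Mathematics Subject Classification:** 90C26, 90C15, 65K05, 37H10

## 1. Introduction

Since the work of Luo and Tseng [1], local error bounds have been the usual route to linear convergence without strong convexity. Together with separation of the stationary values, they imply the Kurdyka–Łojasiewicz (KL) property with exponent $1/2$ [2]. For a deterministic method it is harmless that these conditions are local, because the time spent near saddle points is absorbed in a constant. For a stochastic method this time is random, and its tail determines the rate in expectation.

We study this question for the problem
$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t. } Ax-y=0,\qquad f=\frac1n\sum_{i=1}^n f_i, \tag{1.1}$$
where the $f_i:\mathbb R^d\to\mathbb R$ are smooth and nonconvex and $g$ is nonsmooth. The graph-guided fused LASSO is the main example.

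The SVRG [3] and SARAH [4] estimators give $O(1/K)$ bounds on the expected squared residual of nonconvex problems [5, 6], and they have been combined with the ADMM in [7, 8]. Yang, Lan and Jiang [9], whose paper is our starting point, added inertia and Bregman distances, with a dual stepsize $s\in(0,2)$. Under a local error bound, they state a linear rate for the expected potential, up to a variance term [9, Theorem 2]; see also [8]. A linear rate in expectation for semialgebraic objectives with KL exponent $1/2$ is stated in [10]. Such arguments apply a local inequality inside an expectation, although both the limiting value and the time at which the inequality comes into force are random. The recent framework [11] for monotone randomized methods respects this distinction. It gives rates in expectation under a global error bound and almost sure asymptotic rates under a local one.

The literature on saddle points does not fill this gap. Deterministic methods avoid strict saddles from almost every start [12, 13], but these results give no tail bound. Exponential decay of correlations is known for Morse–Smale gradient flows [14]. Escape results for stochastic methods rely on injected perturbations [15, 16] or on persistent noise [17], whereas variance-reduced noise vanishes at stationary points.

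Our main contributions are as follows.

(i) We find the worst-case rate. The usual descent argument makes the expected squared residuals summable. We show that under a local error bound they can still exceed any given summable sequence, and that the expected objective gap can decay arbitrarily slowly (Theorem 1). No choice of penalty, inertia, dual stepsize or batch size prevents this.

(ii) We prove that the inertial stochastic Bregman ADMM, with small inertia and a large penalty, converges linearly in expectation from almost every start (Theorem 2). Inertia, a positive definite Bregman kernel and a dual stepsize $s\neq1$ together prevent the iteration from collapsing volume. For generic fused LASSO problems, neither the KL property nor an error bound has to be assumed (Corollary 1).

(iii) We find the exact stepsize thresholds below which SVRG and SARAH have this property (Theorem 3).

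(iv) We give an algebraic condition under which the vanishing sampling noise alone forces escape from all saddles, with exponential tails, from every nonstationary start. We find the exact stepsize threshold here too (Theorem 4).

All these thresholds are $O(1/(mL))$. For long epochs they lie below the stepsizes of order $m^{-2/3}/L$ and $m^{-1/2}/L$ from which SVRG and SARAH derive their advantage [5, 6].

Section 2 gives the definitions and Section 3 the algorithm. Section 4 contains the main results, Section 5 treats the fused LASSO, and Section 6 concludes.

## 2. Preliminaries

We write $F=f+g\circ A$, and vol for Lebesgue measure. The letters $c,C$ denote positive constants that may change from line to line. The penalty parameter is $\beta$.

**Definition 1.** The *residual* of (1.1) is
$$\mathcal R(x,\lambda)=\|\nabla f(x)-A^\top\lambda\|+\|Ax-\operatorname{prox}_{g/\beta}(Ax-\lambda/\beta)\|.$$
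Its zero set $\Omega^*$ is the set of stationary pairs. A stationary pair is a *saddle* if $x$ is not a local minimizer of $F$.

**Definition 2.** The *local error bound* holds if, on every bounded set, $\operatorname{dist}((x,\lambda),\Omega^*)\le C\mathcal R(x,\lambda)$ and $F$ takes finitely many stationary values. For the problem $\min f$, the inequality is $\operatorname{dist}(x,\operatorname{crit}f)\le C\|\nabla f(x)\|$.

By compactness, it suffices to check the inequality near each stationary point. Definition 2 follows from Assumption 2(a),(c) of [9]. It holds for every $C^2$ function whose critical points are nondegenerate.

**Definition 3.** A random sequence $w^k$ *converges linearly in expectation* if it has an almost sure limit $w^\infty$ and $\mathbb E\|w^k-w^\infty\|\le C\rho^k$ for some $\rho\in(0,1)$.

In our positive results the iterates stay in a fixed bounded set, so the objective values and residuals inherit this rate.

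**Definition 4.** A *descent system* consists of finitely many Lipschitz maps $T_\xi:\mathbb R^N\to\mathbb R^N$, a nonempty closed set $Z$ of common fixed points, and a continuous coercive function $\Phi$. With $D(w)=\operatorname{dist}(w,Z)$, we require:

(S1) On every bounded set, $\Phi(T_\xi w)\le\Phi(w)-cD(w)^2$ for all $\xi$.

(S2) $|\Phi(w)-\Phi(z)|\le C\|w-z\|^2$ for all $w$ and all $z\in Z$, and $\Phi$ takes finitely many values on each bounded subset of $Z$.

A *saddle* of the system is a point of $Z$ that is not a local minimizer of $\Phi$.

The Lipschitz property gives $\|T_\xi w-w\|\le CD(w)$, and $\Phi$ is locally constant on $Z$. Hence, for $w$ near $z\in Z$,
$$\Phi(T_\xi w)\le\Phi(w)-c\|T_\xi w-w\|^2-c|\Phi(w)-\Phi(z)|. \tag{2.1}$$

## 3. Presentation of the algorithm

### 3.1. The gradient estimators

Fix an epoch length $m\ge2$ and a batch size $M\ge1$. If $m$ divides $k$, let $v^k=\nabla f(x^k)$. Otherwise, draw $M$ independent uniform indices and let $f_{I_k}$ be the average of the corresponding components. With $k_0=m\lfloor k/m\rfloor$, set
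$$v^k=\nabla f_{I_k}(x^k)-\nabla f_{I_k}(x^{k_0})+\nabla f(x^{k_0})\quad\text{(SVRG)}, \tag{3.1}$$
$$v^k=\nabla f_{I_k}(x^k)-\nabla f_{I_k}(x^{k-1})+v^{k-1}\quad\text{(SARAH)}. \tag{3.2}$$
We write $\xi$ for the samples of one epoch and $T_\xi$ for the resulting map of the state. All statements apply to both estimators unless they are distinguished.

### 3.2. The update rules

We use the scheme implemented in [9, Section 5]. Its Bregman kernel for $x$ is $\frac12x^\top(\eta^{-1}I-\beta A^\top A)x$.

**Algorithm 1.** Choose $(x^0,\bar x^0,\lambda^0)$, $\beta,\eta>0$, $\theta\in(0,1]$ and $s\in(0,2)$. For $k=0,1,\dots$, compute:

1. $y^{k+1}=\operatorname{prox}_{g/\beta}(A\bar x^k-\lambda^k/\beta)$.
2. $x^{k+1}=x^k-\eta\big(v^k-A^\top\lambda^k+\beta A^\top(Ax^k-y^{k+1})\big)$.
3. $\lambda^{k+1}=\lambda^k-s\beta(Ax^{k+1}-y^{k+1})$.
4. $\bar x^{k+1}=x^{k+1}+\theta(x^{k+1}-\bar x^k)$.

**Remark 1.** Algorithm 1 contains the plain method
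$$x^{k+1}=x^k-\eta v^k. \tag{3.3}$$
To see this, append a coordinate $x_{d+1}$, add $x_{d+1}^2/2$ to each $f_i$, and take $Ax=x_{d+1}$ and $g=|\cdot|$. If $x_{d+1}$, $\bar x_{d+1}$ and $\lambda$ start at zero, they remain zero, and the other coordinates follow (3.3) for all $\beta,\theta,s$. The local error bound is preserved. Thus a slowly converging run of (3.3) gives one of Algorithm 1.

## 4. Convergence analysis

**Assumption 1.** (a) Each $f_i$ is $C^2$ with $L$-Lipschitz gradient, $g$ is real-valued, and $g+\frac L2\|\cdot\|^2$ is convex.

(b) $F$ is coercive and $A$ has full row rank.

(c) The local error bound holds.

(d) For each saddle $(x,\lambda)$, the map $\operatorname{prox}_{g/\beta}$ is $C^1$ near $Ax-\lambda/\beta$.

For (3.3), we take $F=f$ and omit the conditions on $g$ and $A$. The rank condition is the range condition of [9] for (1.1). For the $\ell_1$ norm, (d) is strict complementarity at the saddles. We use no result of [9]. Its parameter condition (4.8) requires positive quantities to be negative, so we derive our own conditions.

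### 4.1. The worst-case rate

For $x=(r,t)\in\mathbb R^2$, let
$$f(r,t)=\tfrac12r^2+W(t),\qquad W(t)=\tfrac12t^2-2\sqrt{1+t^2}. \tag{4.1}$$
This function is coercive, analytic and semialgebraic, and $\|\nabla^2f\|\le1$. Its critical points are the saddle $0$ and the global minimizers $(0,\pm\sqrt3)$. All three are nondegenerate, so $f$ satisfies the local error bound and has KL exponent $1/2$.

**Theorem 1.** *Let $\eta\in(0,1)$, $m\ge2$, $M\ge1$, and let $(\varepsilon_k)$ be positive and summable. There is $\psi\in C^\infty(\mathbb R^2)$ with $\|\nabla^2\psi\|\le1$ such that the following holds for the components $f\pm\psi$ and the start $x^0=(1,0)$. The iterates (3.3) almost surely converge linearly to a global minimizer $x^\infty$, but for all large $k$,*
$$\mathbb E\|\nabla f(x^k)\|^2\ge\varepsilon_k,\qquad \min\big\{\mathbb Ef(x^k)-\min f,\ \mathbb E\|x^k-x^\infty\|\big\}\ge\sum_{l\ge k}\varepsilon_l.$$

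*Proof.* We take $\psi(r,t)=\chi_0(r)+\chi_1(r)\sin t$. The term $\chi_0$ records the sample history in the coordinate $r$. The term $\chi_1$ uses this record to decide when the run leaves the saddle.

**Step 1: Recording the history.** Put $\rho_k=(1-\eta)^k$, $k_j=jm-1$ and $b_j=e^{-j^2}$. Write $f_{I_{k_j}}=f+\sigma_j\psi$. The $\sigma_j$ are independent and identically distributed in $\{-1,-1+2/M,\dots,1\}$, and no value has probability above $1/2$.

The intervals $J_k=\{r:|r-\rho_k|<\eta\rho_k/2\}$ are disjoint. Both $\chi_0$ and $\chi_1$ will be sums of bumps supported in the $J_{k_j}$ with $j\ge j_0$, where $j_0$ is large. Choose $\chi_0'=b_j$ on the middle half of $J_{k_j}$. The $j$-th bump has $C^p$ norm at most $b_je^{C_pj}$. Hence $\chi_0$ is smooth, and its $C^2$ norm tends to zero as $j_0\to\infty$.

Suppose that each $r^k$ lies in the middle half of $J_k$, and that $\chi_1$ equals a constant $a_j$ near $r^{k_j}$. Since $k_j$ is the last step of its epoch, both estimators give $v^k=\nabla f(x^k)$, except that
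$$v^{k_j}=\nabla f(x^{k_j})+\sigma_j\,(b_j,\ a_j\cos t^{k_j})\qquad(j\ge j_0). \tag{4.2}$$
With $c_j=b_j/\rho_{jm}$, it follows that
$$r^k=\rho_k\Big(1-\eta\sum_{j\ge j_0,\ jm\le k}\sigma_jc_j\Big).$$
For large $j_0$, we have $\sum_{j\ge j_0}c_j\le1/8$ and $\sum_{l>j}c_l\le c_j/(2M)$ for $j\ge j_0$. The first inequality keeps $r^k$ in the middle half of $J_k$. By the second, distinct histories $(\sigma_{j_0},\dots,\sigma_{j-1})$ give values of $r^{k_j}$ at least $\eta b_j/M$ apart.

We may therefore prescribe $a_j$ as any function of this history, using disjoint bumps of radius $\eta b_j/(3M)$ that are constant near their centers. If $|a_j|\le Ce^{-cj^3}$, then $\chi_1$ is smooth and its $C^2$ norm tends to zero as $j_0\to\infty$. Induction on $k$ now justifies (4.2).

**Step 2: Choosing the escape time.** The map $\varphi(t)=t-\eta W'(t)$ is odd and increasing. Each nonzero orbit converges monotonically and linearly to $\pm\sqrt3$, and the inverse iterates satisfy $0<\varphi^{-l}(1)\le e^{-cl}$.

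Choose a probability vector $(p_k)_{k\ge1}$ with $p_k\ge ck^{-2}$ and $p_k/\varepsilon_k\to\infty$. Partition $[0,1)$ into intervals $P_k$ of length $p_k$. As in the interval algorithm [18], represent the histories by nested intervals whose lengths are their probabilities. The interval of $(\sigma_{j_0},\dots,\sigma_{j-1})$ has length at most $2^{j_0-j}$, and these intervals shrink to a uniform random point $U$.

Set $a_j=0$ unless this interval lies in a single $P_k$ and $\sigma_ia_i=0$ for all $j_0\le i<j$. In that case, set
$$\eta a_j=\varphi^{-l}(1),\qquad l=\max\{k-jm,\ j^3\}.$$
This meets the bound required in Step 1. Almost surely, exactly one product $\sigma_ja_j$ is nonzero. Before that step $t=0$, and afterwards $t$ follows a nonzero orbit of $\varphi$. This proves the almost sure statement.

**Step 3: The lower bounds.** Let $j$ be the first index whose history interval lies in a single member of the partition. If $U$ is in the middle half of $P_k$, then $j\le j_0+\lceil\log_2(4/p_k)\rceil=O(\log k)$. So, with probability at least $p_k/2$, that member is $P_k$ and $j$ obeys this bound. For large $k$, we then have $l=k-jm$.

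Independently of the history, $|\sigma_j|=1$ with probability $2^{1-M}$. Therefore
$$\mathbb P(|t^k|=1)\ge2^{-M}p_k$$
for large $k$. These events are disjoint and $|t^k|$ is nondecreasing, so $\mathbb P(|t^k|\le1)\ge2^{-M}\sum_{l\ge k}p_l$. The conclusions follow from $W'(1)\neq0$, $W(1)>W(\sqrt3)$ and $p_k/\varepsilon_k\to\infty$. ∎

**Remark 2.** Taking $\varepsilon_k=1/(k\ln^2k)$ for $k\ge2$ shows that the error bound does not improve the exponent in $\min_{k\le K}\mathbb E\|\nabla f(x^k)\|^2=O(1/K)$. Every null sequence is dominated by the tails of a summable one, so the expected objective gap has no guaranteed rate.

Moreover, the largest variance $\sigma^2$ of $v^k$ tends to zero as $j_0\to\infty$, while $f$ is unchanged and $\mathbb Ef(x^k)-\min f\ge1/2$ for $k<mj_0$. Thus a bound $C\rho^k+C\sigma^2$ of the type in [9, Theorem 2] cannot hold with constants independent of the noise.

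Under mean-square smoothness, the linear rate fails even for piecewise polynomial components.

**Proposition 1.** *Let $f\in C^2(\mathbb R)$ satisfy $|f''|\le1$ and $f(x)=-x^2/2$ on $[-1,1]$. For any $\eta>0$, $m\ge2$ and $M\ge1$, there are components $f_i=f+\mu_ix^2/2$ with $\sum_i\mu_i=0$ and $\frac1n\sum_i\mu_i^2\le1$ such that, from every sufficiently small $x^0\ne0$,*
$$\sum_{l\ge k}\mathbb E|f'(x^l)|^2\ge ck^{-1/2}\qquad(k\ge1).$$

*Proof.* Take $\mu_1=\mu$ and $\mu_i=-\mu/(n-1)$ for $i>1$. Near zero, $T_\xi x=a_\xi(\mu)x$ with polynomials $a_\xi$. Consider an epoch that avoids index 1 until its last batch and then draws only index 1. Its multiplier tends to $(1+\eta)^m-c\mu$ as $n\to\infty$. For large $n$ it therefore has a positive zero, bounded independently of $n$.

The function $\mathbb E\ln|a_\xi(\mu)|$ is continuous into $[-\infty,\infty)$ and positive at $0$. It thus vanishes at some bounded $\mu>0$, and $\frac1n\sum_i\mu_i^2=\mu^2/(n-1)\le1$ for large $n$.

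Choose $r_0$ so that epochs started in $[-r_0,r_0]$ stay in $[-1,1]$. Let $J$ be the first $j$ with $|x^{jm}|>r_0$. Until then, $\ln|x^{jm}|$ is a centered random walk with bounded steps. It is nondegenerate, because epochs avoiding index 1 have $a_\xi>1$. Such a walk is almost surely unbounded above, and it stays at or below its start for $j$ steps with probability at least $cj^{-1/2}$ [19, Chapters XII and XVIII]. The claim follows because $|f'(x^{Jm})|>r_0$. ∎

### 4.2. Two criteria for a linear rate in expectation

We consider orbits $w_{j+1}=T_{\xi_j}w_j$ of a descent system. The first lemma says that an orbit which has not settled must have stayed near one saddle for much longer than it took to arrive there.

**Lemma 1.** *Fix a sublevel set $K$ of $\Phi$ and a neighborhood $U_z$ of each saddle $z$. Every orbit in $K$ converges to some $w_\infty\in Z$. There are finitely many saddles $z_i$ and constants $C$, $\rho<1$ with the following property. For each $\Gamma>0$ there are $\kappa>0$ and $j_1$ such that, for every orbit in $K$ and every $j\ge j_1$, one of the following holds:*

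*(A) $w_\infty$ is a local minimizer of $\Phi$, and $\|w_l-w_\infty\|\le C\rho^{l-j}$ for all $l\ge j$.*

*(B) For some $a\le j$ and some $i$, $w_l\in U_{z_i}$ whenever $a\le l\le a+\Gamma a+\kappa j$.*

*Proof.* Let $Z'\subset Z$ be compact and contain the nearest points in $Z$ of all points of $K$. Put $V=\Phi(Z')$, a finite set, and $\Phi_l=\Phi(w_l)$. By (S1) and (S2),
$$\Phi_l-\Phi_{l+1}\ge c\big(D(w_l)^2+\|w_{l+1}-w_l\|^2+\operatorname{dist}(\Phi_l,V)\big). \tag{4.3}$$
For $z\in Z'$, choose $r_z$ so that $\Phi$ is constant on $Z\cap B(z,2r_z)$. Require also that $B(z,2r_z)\subset U_z$ if $z$ is a saddle, and that $\Phi\ge\Phi(z)$ on this ball otherwise. Cover $Z'$ by finitely many balls $B(z,r_z)$. The $z_i$ are the saddles among their centers.

Let $\delta>0$ be small. A *stay* is a maximal interval of indices on which $|\Phi_l-v|\le\delta$ for a fixed $v\in V$. There are at most $|V|$ stays. By (4.3), the number of indices outside them is at most a constant $N_0$.

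Within a stay, $\phi_l=\Phi_l-v$ satisfies $\phi_{l+1}\le\phi_l-c|\phi_l|$. The positive terms decay geometrically and the negative ones grow geometrically in modulus, so $\sum_l\sqrt{|\phi_l|}\le C\sqrt\delta$. By (4.3), the stay has path length at most $C\sqrt\delta$.

If the stay has at least two indices, its first point is within $C\sqrt\delta$ of $Z'$. For small $\delta$, the stay and the point following it therefore lie in $B(z,3r_z/2)$ for a center $z$ of the cover with $\Phi(z)=v$. If $z$ is a local minimizer, the stay cannot end.

The last stay is infinite, which forces $\phi_l\ge0$ on it. If it starts at $a$, then $\phi_l\le\delta(1-c)^{l-a}$. By (4.3), the orbit converges to a point of $Z$ and $\|w_l-w_\infty\|\le C\rho^{l-a}$. If the corresponding center is a local minimizer, so is $w_\infty$.

Suppose that (A) and (B) both fail. Then each stay starting at some $a\le j$ ends by time $(1+\Gamma)a+\kappa j$. Applying this at most $|V|$ times gives $j\le C_\Gamma(1+\kappa j)$, where $C_\Gamma$ depends only on $\Gamma$, $N_0$ and $|V|$. This is impossible for $\kappa=1/(2C_\Gamma)$ and large $j$. ∎

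Taking $j=\lfloor l/2\rfloor$, we see that an exponential bound on the probability of (B) implies linear convergence in expectation. It also implies that the limit is almost surely a local minimizer.

**Lemma 2.** *Suppose that a descent system satisfies:*

*(S3) $\operatorname{vol}(T_\xi^{-1}E)\le\Lambda\operatorname{vol}(E)$ for all $\xi$ and all Borel sets $E$.*

*(S4) Near each saddle $z$, the $T_\xi$ are $C^1$ and $\Phi(z+\zeta)=\Phi(z)+q(\zeta)+o(\|\zeta\|^2)$ for a quadratic form $q$.*

*Let $(\xi_j)$ have any law that does not depend on $w_0$. Then, for almost every $w_0$, the orbit converges linearly in expectation to a local minimizer of $\Phi$.*

*Proof.* Fix a saddle $z$. We first show that $q$ has a negative direction. Take $w_0$ with $\Phi(w_0)<\Phi(z)$ and $\varrho=\|w_0-z\|$ arbitrarily small, and iterate one of the maps. By (2.1), $\psi_l=\Phi(z)-\Phi(w_l)$ grows geometrically and $\|w_l-z\|\le\varrho+C\sqrt{\psi_l}$ while the orbit is near $z$. At the first $l$ with $\psi_l\ge\varrho^2$, the Lipschitz property gives $\|w_l-z\|\le C\varrho$. Thus $\Phi-\Phi(z)\le-c\|\cdot-z\|^2$ at points other than $z$ that approach $z$. Hence $q(e)<0$ for some unit vector $e$.

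Let $B=DT_\xi(z)$. Expanding (2.1) to second order gives
$$q(B\zeta)\le(1+c)q(\zeta)-c\|B\zeta-\zeta\|^2.$$
Put $\tilde q=q+\epsilon\|\cdot\|^2$, with $\epsilon>0$ so small that $\tilde q(e)<0$ and $\epsilon(1+2/c)\le c$. Since $\|B\zeta\|^2\le(1+c/2)\|\zeta\|^2+(1+2/c)\|B\zeta-\zeta\|^2$, we get
$$\tilde q(B\zeta)\le(1+c)\tilde q(\zeta)-\tfrac12c\epsilon\|\zeta\|^2.$$
As the maps are $C^1$, there is a ball $U_z$ on which
$$\tilde q(T_\xi w-T_\xi w')\le(1+c)\,\tilde q(w-w')\quad\text{for all }\xi.$$

We now use a two-point argument like that of [15]. Fix the sequence $(\xi_j)$. If two orbits start $te$ apart and both remain in $U_z$ for $l$ steps, then $t^2\le C(1+c)^{-l}$. By Fubini's theorem, the points that remain in $U_z$ for $l$ steps have volume at most $C\rho_1^l$ with $\rho_1<1$.

Apply Lemma 1, take a common $\rho_1$ for the $z_i$, and choose $\Gamma$ with $\Lambda\rho_1^\Gamma\le1/2$. By (S3),
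$$\operatorname{vol}\{w_0\in K:\text{(B) holds at time }j\}\le C\sum_{a\ge0}\Lambda^a\rho_1^{\Gamma a+\kappa j}\le C\rho_1^{\kappa j},$$
uniformly in $(\xi_j)$. Hence $\sum_j\rho_1^{-\kappa j/2}\,\mathbb P_{w_0}(\text{(B) holds at time }j)$ is integrable over $K$, and so it is finite almost everywhere. Countably many sublevel sets cover $\mathbb R^N$. ∎

**Lemma 3.** *Let the $\xi_j$ be independent and uniform, and suppose that $D(T_\xi w)\ge c_0D(w)$ for some $c_0\in(0,1)$. Suppose also that each saddle $z$ has a neighborhood $U_z$ and constants $\ell,c$ such that, from each $w\in U_z$, some sequence of $\ell$ maps reaches a point where $\Phi\le\Phi(z)-cD(w)^2$. Then, for every $w_0\notin Z$, the orbit converges linearly in expectation to a local minimizer of $\Phi$.*

*Proof.* Shrink the $U_z$ so that they are bounded and (2.1) holds on them. Fix $a$ and $z=z_i$ as in (B). At the times $l=a,a+\ell,a+2\ell,\dots$, call the trial successful if the next $\ell$ maps form such a sequence for $w_l$. While $w_l\in U_z$, each trial succeeds with conditional probability at least some $p>0$.

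After a success at time $l$, we have $\Phi(z)-\Phi(w_{l+\ell})\ge c\,c_0^{2l}D(w_0)^2$. By (2.1), this quantity grows geometrically while the orbit is in $U_z$. The orbit therefore leaves $U_z$ by time $C_1l+C_2$, where $C_1\ge1$ and $C_2$ can be chosen for all the $z_i$ at once.

Take $\Gamma=C_1$. Then (B) requires that all trials with $a\le l\le a+(\kappa j-C_2)/C_1$ fail. Summing over $a\le j$ and $i$ bounds its probability by $Cj(1-p)^{cj}$ for large $j$. ∎

### 4.3. Linear convergence rate of the ADMM

Fix $s\in(0,2)$ and $\alpha>0$ with
$$\alpha\|A\|^2<\min\{1,\,2-s\}, \tag{4.4}$$
and put $\eta=\alpha/\beta$ and $\epsilon=L/\beta$. The bound $\alpha\|A\|^2<2-s$ is familiar from the convex case [20]. We use the state $w=(x,u,e)$, where $u=\lambda/\beta$ and $e=\bar x-x$. A hat denotes division by $\beta$, and $P=\operatorname{prox}_{\hat g}$. For $\epsilon\le1/2$, the map $P$ is $(1-\epsilon)^{-1}$-Lipschitz.

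**Lemma 4.** *Let Assumption 1 hold. There are $\theta_0=\theta_0(A,\alpha,s)>0$ and $\epsilon_0=\epsilon_0(A,\alpha,s,m)>0$ such that, for $\theta\le\theta_0$ and $\epsilon\le\epsilon_0$, the epoch maps form a descent system satisfying (S4), with*
$$Z=\{(x,u,0):(x,\beta u)\in\Omega^*\}.$$
*A point of $Z$ is a local minimizer of $\Phi$ if and only if $x$ is a local minimizer of $F$.*

*Proof.* Constants without a subscript depend only on $A,\alpha,s$.

**Step 1: The exact step without inertia.** For $\zeta=(x,u)$, define
$$y=P(Ax-u),\quad r=Ax-y,\quad a=-\alpha\big(\nabla\hat f(x)+A^\top(r-u)\big),\quad b=-s(r+Aa).$$
The step is $T_0\zeta=\zeta+(a,b)$. Put
$$E=\frac{\|a\|^2}{2\alpha}+\frac{\|b\|^2}{2s},\qquad \Psi(\zeta)=\min_{y'}\Big\{\hat f(x)+\hat g(y')-\langle u,Ax-y'\rangle+\tfrac12\|Ax-y'\|^2\Big\}.$$
The function $R=\sqrt E$ is Lipschitz and comparable to $\|\nabla\hat f(x)-A^\top u\|+\|r\|$. The minimum defining $\Psi$ is attained at $y$, and $\nabla\Psi=(-a/\alpha,-r)$. Keeping $y$ fixed and applying the descent lemma in $x$ gives, for small $\epsilon$,
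$$\Psi(T_0\zeta)\le\Psi(\zeta)-\frac{\|a\|^2}{2\alpha}+\frac{\|b\|^2}{s}. \tag{4.5}$$

We compare consecutive steps, as is done for the convex ADMM in [21]. Primes now denote values at $T_0\zeta$. Let $\Delta=a'-a$, $\nu=(b'-b)/s$ and $\mu=(r'-u')-(r-u)$. All three are $O(R)$, and
$$\mu=-\nu-A\Delta-b,\qquad y'-y=Aa'+\nu,\qquad A^\top\mu=-\Delta/\alpha+O(\epsilon R). \tag{4.6}$$
Since $r-u\in\partial\hat g(y)$, weak convexity gives $\langle\mu,y'-y\rangle\ge-C\epsilon R^2$. By (4.6), this yields
$$\langle\Delta,a'\rangle/\alpha+\langle b,\nu\rangle+\|\nu\|^2+\langle A\Delta,\nu\rangle\le C\epsilon R^2.$$
Also, $E'-E=\langle\Delta,a'\rangle/\alpha-\|\Delta\|^2/(2\alpha)+\langle b,\nu\rangle+s\|\nu\|^2/2$. Therefore
$$E'-E\le-\frac{\|\Delta\|^2}{2\alpha}-\Big(1-\frac s2\Big)\|\nu\|^2-\langle A\Delta,\nu\rangle+C\epsilon R^2.$$
The quadratic form in $(\Delta,\nu)$ is negative definite by (4.4). Since $A^\top$ is injective, (4.6) gives $\|b\|\le C(\|\Delta\|+\|\nu\|+\epsilon R)$. Hence $E'-E\le-c\|b\|^2+C\epsilon R^2$.

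Put $\Phi_0=\Psi+\kappa_1E$. For $\kappa_1$ large and then $\epsilon$ small, (4.5) gives
$$\Phi_0(T_0\zeta)\le\Phi_0(\zeta)-cR(\zeta)^2. \tag{4.7}$$
Since $\|\nabla\Psi\|\le CR$, we also have
$$|\Phi_0(\zeta+\delta)-\Phi_0(\zeta)|\le C\big(R(\zeta)+\|\delta\|\big)\|\delta\|. \tag{4.8}$$

**Step 2: Coercivity and local minimizers.** Let $\tilde x=x-A^+r$, where $A^+$ is the pseudoinverse, so that $A\tilde x=y$. Then
$$\Psi(\zeta)=\hat F(\tilde x)+\langle\nabla\hat f(x)-A^\top u,A^+r\rangle+O(\|r\|^2)=\hat F(\tilde x)+O(E).$$
We may take $\kappa_1$ so large that $\Phi_0\ge\hat F(\tilde x)+E$. On a sublevel set of $\Phi_0$, this bounds $\tilde x$ and $E$, hence $x$, and hence $u$. Thus $\Phi_0$ is coercive. Since $\Phi_0=\hat F$ at stationary points, local minimizers of $F$ give local minimizers of $\Phi_0$.

Conversely, let $(x^*,u^*)$ be stationary, and let $x'\to x^*$ with $\hat F(x')<\hat F(x^*)$. Put $x=\operatorname{prox}_{\gamma\hat F}(x')$, where $\gamma$ is a large constant and $\gamma\epsilon(1+\|A\|^2)<1$. There is $u$ with $-u\in\partial\hat g(Ax)$ and $\nabla\hat f(x)-A^\top u=(x'-x)/\gamma$. Then $r=0$, $(x,u)\to(x^*,u^*)$, and
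$$\Phi_0(x,u)\le\hat F(x)+\frac{C\|x-x'\|^2}{\gamma^2}\le\hat F(x)+\frac{\|x-x'\|^2}{2\gamma}\le\hat F(x')<\Phi_0(x^*,u^*).$$

**Step 3: Inertia and sampling.** Consider one epoch, $0\le k<m$. Put $R_k=R(\zeta^k)+\|e^k\|$ and $n_k=\|v^k-\nabla f(x^k)\|/\beta$. Algorithm 1 satisfies
$$\|\zeta^{k+1}-T_0\zeta^k\|\le C(\|e^k\|+n_k),\qquad e^{k+1}=\theta(x^{k+1}-x^k-e^k).$$
In particular, $\|e^{k+1}\|\le C\theta(R_k+n_k)$. Let $\Phi=\Phi_0+\kappa_2\|e\|^2$, with $\kappa_2$ large and then $\theta_0$ small. By (4.7), (4.8) and Young's inequality,
$$\Phi(w^{k+1})\le\Phi(w^k)-cR_k^2+Cn_k^2.$$
For every choice of samples, both estimators satisfy $n_k\le2\epsilon\sum_{l<k}\|x^{l+1}-x^l\|$. By induction, $R_k\le C_mR_0$ and $n_k\le C_m\epsilon R_0$. For small $\epsilon$, it follows that $\Phi(T_\xi w^0)\le\Phi(w^0)-cR_0^2/2$.

The local error bound now gives (S1), and together with (4.8) it gives (S2). Near a saddle, Assumption 1(d) makes $T_\xi$ a $C^1$ map and $\Psi$ a $C^2$ function. Moreover, $E$ is the squared norm of a $C^1$ map that vanishes at the saddle. This proves (S4). ∎

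**Lemma 5.** *Let $\theta>0$. Suppose that $s<1$, or that $s\ne1$ and $g$ is convex polyhedral. Then (S3) holds for all $\epsilon$ below a positive bound depending only on $A,\alpha,s,\theta,m$.*

*Proof.* Consider first one step with $v^k=0$. We recover its input from $(x^+,u^+,e^+)$ by solving, in turn,
$$\bar x=x^+-e^+/\theta,\qquad u+sP(A\bar x-u)=u^++sAx^+,$$
$$(I-\alpha A^\top A)x=x^+-\alpha A^\top\big(u+P(A\bar x-u)\big).$$
If $s<1$ and $\epsilon\le(1-s)/2$, then $sP$ is a contraction. By (4.4), the step then has a Lipschitz inverse, with a constant independent of $\epsilon$.

Let $\delta_k$ be the distance between two actual runs with the same samples. Their terms $v^k/\beta$ differ by at most $2m\epsilon\max_{l\le k}\delta_l$. For $m\epsilon\le1$, we obtain
$$\delta_k\le C^k\delta_0,\qquad\delta_{k+1}\ge c\,\delta_k-Cm\epsilon\max_{l\le k}\delta_l.$$
Hence $\delta_m\ge c^m\delta_0/2$ for small $\epsilon$, which gives (S3).

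If $g$ is convex polyhedral, $P$ has finitely many affine pieces, whose linear parts are orthogonal projections $\Pi$. For $s\ne1$, the matrices $I-s\Pi$ have uniformly bounded inverses. The preceding argument therefore applies when $P$ is replaced at each step by any one of its affine pieces. At every point, $T_\xi$ agrees with one of the finitely many resulting maps, and (S3) follows. ∎

**Theorem 2.** *Let Assumption 1 and (4.4) hold. Suppose that $s\in(0,1)$, or that $s\in(0,2)\setminus\{1\}$ and $g$ is convex polyhedral. For each $\theta\in(0,\theta_0]$ there is $\beta_0=\beta_0(A,\alpha,s,\theta,m)$ with the following property. If $\beta\ge\beta_0L$ and $\eta=\alpha/\beta$, then for almost every $(x^0,\bar x^0,\lambda^0)$ the iterates $(x^k,y^k,\lambda^k)$ of Algorithm 1 converge linearly in expectation. Almost surely, the limit is stationary and $x^\infty$ is a local minimizer of $F$.*

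*Proof.* Lemmas 2, 4 and 5 give the result for the states $w^{jm}$. Each iterate within an epoch is a Lipschitz function of the state at the start of that epoch, and a run started in $Z$ is constant. The rate therefore extends to all iterates. ∎

### 4.4. Sharp stepsize thresholds

We return to (3.3), and put $h=\eta L$ and $\omega=(1+h)^m-1$.

**Lemma 6.** *For all samples, $L\|T_\xi x-x\|\le\omega\|\nabla f(x)\|$. If $mh<1$ and $\omega<2mh$, then*
$$f(T_\xi x)\le f(x)-c\|\nabla f(x)\|^2. \tag{4.9}$$
*These two conditions hold whenever $\omega\le1$.*

*Proof.* Within an epoch, both estimators satisfy $\|v^k-v^0\|\le h\sum_{l<k}\|v^l\|$. Hence $\|v^k-v^0\|\le((1+h)^k-1)\|v^0\|$. For $p=L(x^m-x^0)$, summation gives $\|p+mh\,v^0\|\le(\omega-mh)\|v^0\|$.

This proves the first claim. If $mh<1$, it also gives $\|p+v^0\|\le(1-2mh+\omega)\|v^0\|$. Now (4.9) follows from
$$f(x^m)\le f(x^0)+\frac{\|p+v^0\|^2-\|v^0\|^2}{2L}.$$
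If $\omega\le1$, then $mh<\omega\le1$ and $\omega\ln2\le\ln(1+\omega)\le mh$. ∎

Under Assumption 1 and (4.9), the epoch maps form a descent system with $\Phi=f$ and $Z=\operatorname{crit}f$, and (S4) holds.

Define polynomials by $\pi_0=1$, $\pi_1=1-h$ and, for $k\ge1$,
$$\pi_{k+1}=(1-h)\pi_k-2h\quad\text{(SVRG)},\qquad \pi_{k+1}=(2-h)\pi_k-(1+h)\pi_{k-1}\quad\text{(SARAH)}. \tag{4.10}$$
Let $h_m\le1$ be the smallest $h>0$ at which one of $\pi_1,\dots,\pi_m$ vanishes. All of them are nonnegative at $h_m$, and a first zero at an index $k<m$ would make $\pi_{k+1}$ negative. Thus $h_m$ is the smallest positive root of $\pi_m$.

**Theorem 3.** *(i) If $\eta L<h_m$, then for every finite sum satisfying Assumption 1 and almost every start, (3.3) converges linearly in expectation to a local minimizer.*

*(ii) If $\eta L>h_m$, then for every positive summable $(\varepsilon_k)$ there is a $C^\infty$ finite sum on $\mathbb R^2$ satisfying Assumption 1, and a nonempty open set of starts, such that $\mathbb E\|\nabla f(x^k)\|^2\ge\varepsilon_k$ for all large $k$.*

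*(iii) As $m\to\infty$, $h_m\sim\ln(3/2)/m$ for SVRG and $h_m\sim\pi^2/(8m^2)$ for SARAH.*

*Proof.* (i) For SVRG, $\pi_m=(3-h)(1-h)^{m-1}-2$. For SARAH and $h<h_m$,
$$\pi_k-\pi_{k+1}=h+h\sum_{l=1}^k(\pi_l+\pi_{l-1})\ge h(2+\pi_k)\qquad(1\le k<m).$$
In both cases $(3-h)(1-h)^{m-1}>2$. Hence $(1+h)^m<(1+h)(3-h)/2\le2$, and Lemma 6 applies.

Let $\delta_k$ be the distance between two runs with the same samples. Then $\delta_1\ge(1-h)\delta_0$. For SVRG, $\delta_{k+1}\ge(1-h)\delta_k-2h\delta_0$. For SARAH,
$$x^{k+1}=2x^k-x^{k-1}-\eta\big(\nabla f_{I_k}(x^k)-\nabla f_{I_k}(x^{k-1})\big),$$
so $\delta_{k+1}\ge(2-h)\delta_k-(1+h)\delta_{k-1}$. By induction, this gives $\delta_{k+1}/\delta_k\ge\pi_{k+1}/\pi_k$. In both cases $\delta_m\ge\pi_m\delta_0$. Thus (S3) holds and Lemma 2 applies.

(ii) We arrange that one epoch maps an open set to the start of Theorem 1. Put $L_*=h_m/\eta<L$, and choose $\gamma>0$ with $2\gamma<L_*$. Take the problem of Theorem 1 for the stepsize $\gamma\eta$, multiply it by $\gamma$, and repeat each component $n/2$ times, with $n$ large.

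At the points $z_k=((1-\gamma\eta)^{k-m},0)$, $0\le k<m$, all components have the same gradient. An epoch started at $z_0$ visits these points and ends at $(1,0)$. Runs from $(1,0)$ stay in $\{r\le1\}$, so changes near the $z_k$ do not affect them.

Fix $L'\in(L_*,L)$. Near $z_k$, we can give a component $\phi$ any constant Hessian $\mu I$ with $|\mu|\le L'$, as follows. Let $Q$ be the quadratic with that Hessian and with the value and gradient of $\phi$ at $z_k$. Replace $\phi$ by $\phi+\chi(\|x-z_k\|)(Q-\phi)$. Here $0\le\chi\le1$, $\chi=1$ near $0$, $\chi=0$ beyond $\delta$, and $|\varrho\chi'(\varrho)|,|\varrho^2\chi''(\varrho)|\le\delta$. A slowly varying function of $\ln\varrho$ has these properties.

The new Hessian is $(1-\chi)\nabla^2\phi+\chi\mu I+O(\delta)$, and the gradient changes by $O(\delta)$. For small $\delta$, the gradients remain $L$-Lipschitz and $f$ acquires no new critical point.

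For $1\le k<m$, give $f_k$ the Hessian $L_*I$ near $z_k$. Give it the Hessian $-L_*I$ near $z_0$ for SVRG, or near $z_{k-1}$ for SARAH. For large $n$, we can adjust the other components near $z_0$ so that $\nabla^2f=L_*I$ there.

Consider the epoch that draws only index $k$ at step $k$. Near $z_0$ its map is affine, with derivative $\pi_m(h_m)I=0$ by (4.10). It therefore sends a neighborhood of $z_0$ to $(1,0)$. This epoch has a fixed positive probability. Applying Theorem 1 to a shifted multiple of $(\varepsilon_k)$ proves (ii).

(iii) For SVRG, use the formula in (i). For SARAH, solving (4.10) gives
$$\pi_k=(1+h)^{k/2}\Big(\cos k\vartheta-\sqrt{\tfrac{h}{8-h}}\,\sin k\vartheta\Big),\qquad\cos\vartheta=\frac{1-h/2}{\sqrt{1+h}}.$$
By (i), $h_m\to0$. Since $\vartheta\sim\sqrt{2h}$, we get $m\sqrt{2h_m}\to\pi/2$. ∎

We next identify what allows the exceptional starts of Theorem 1. The condition is modeled on the role of invariant subspaces for random matrix products [22].

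**Definition 5.** Let $z$ be a critical point, $H=\nabla^2f(z)$ and $H_i=\nabla^2f_i(z)$. A subspace $S\ne\{0\}$ is *silent* if $HS=S$, $H$ is positive definite on $S$, and $H_iS\subset S+\ker H$ for all $i$.

For nonsingular $H$, a silent subspace is a stable subspace that is invariant under every component Hessian. In Theorem 1, the $r$-axis is silent.

**Theorem 4.** *(i) Let Assumption 1 hold, and suppose that no saddle has a silent subspace. If $(1+\eta L)^m<2$, then from every noncritical start, (3.3) converges linearly in expectation to a local minimizer.*

*(ii) If $(1+\eta L)^m>2$, then for every positive null sequence $(\varepsilon_k)$ there is a $C^\infty$ finite sum on $\mathbb R^2$ satisfying the other hypotheses of (i), and a noncritical start, such that $\mathbb E\|x^k-x^\infty\|\ge\varepsilon_k$ for all large $k$.*

*Proof.* (i) We verify the hypotheses of Lemma 3. By Lemma 6, $\|T_\xi x-x\|\le\omega D(x)$, so $D(T_\xi x)\ge(1-\omega)D(x)$.

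Fix a saddle $z$, and put $B_\xi=DT_\xi(z)$ and $q(\zeta)=\frac12\zeta^\top H\zeta$. The $B_\xi$ are the epoch maps of the quadratic problem with Hessians $H_i$. Thus (4.9) gives
$$q(B_\xi\zeta)\le q(\zeta)-c\|H\zeta\|^2. \tag{4.11}$$
Let $\mathcal N$ be the set of $\zeta$ such that $HB_{\xi_j}\cdots B_{\xi_1}\zeta\to0$ for every sequence $(\xi_j)$. It is a subspace containing $\ker H$, and it is invariant under each $B_\xi$. By (4.11) and $|q(\zeta)|\le C\|H\zeta\|^2$, we have $q\ge0$ on $\mathcal N$. If $\zeta\notin\mathcal N$, then (4.11) shows that $q$ tends to $-\infty$ along some sequence.

We claim that $\mathcal N=\ker H$. Put $G=I-\eta H$, which is positive definite. Averaging $B_\xi$ over all samples gives $G^m$. So $\mathcal N$ is invariant under $G^m$, and hence under $H$. Therefore $\mathcal N=\ker H\oplus S$, where $S=H\mathcal N$ and $H$ is positive definite on $S$.

Averaging instead over the epochs whose last batch contains only index $i$ gives
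$$G^m-\eta(H_i-H)G',$$
where $G'=G^{m-1}-I$ for SVRG and $G'=G^{m-1}-G^{m-2}$ for SARAH. Since $G'S=S$, it follows that $H_iS\subset\mathcal N$. There is no silent subspace, so $S=\{0\}$, as claimed.

Thus every $\zeta$ with $H\zeta\neq0$ is sent into $\{q<0\}$ by some product of the $B_\xi$. Fix $c_1>0$. By compactness and (4.11), there are $\ell$ and $c_2>0$ such that, whenever $\|H\zeta\|\ge c_1\|\zeta\|$, some product $B$ of length $\ell$ satisfies $q(B\zeta)\le-c_2\|\zeta\|^2$.

For $x$ near $z$, let $z'$ be a nearest critical point and put $\zeta=x-z'$. Then $f(z')=f(z)$ and $\nabla f(x)=H\zeta+o(\|\zeta\|)$ as $x\to z$. The error bound gives $\|H\zeta\|\ge c_1\|\zeta\|$ for a fixed $c_1$. The corresponding $\ell$ epochs lead to $z'+B\zeta+o(\|\zeta\|)$, where $f\le f(z)-c_2D(x)^2/2$. Lemma 3 now applies.

(ii) After rescaling, we may assume that $(1+\eta)^m=2$ and $L>1$. Take $f$ from (4.1), and put $\psi_2=-r^2+\chi(r)\sin t$ and $\psi_3=\delta rt$. Define
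$$f_1=f,\qquad f_2=f+\psi_2,\qquad f_3=f+\psi_3,\qquad f_i=f-\frac{\psi_2+\psi_3}{n-3}\quad(4\le i\le n).$$
Take $\delta>0$ and $\|\chi\|_{C^2}$ small, and $n$ large. The component gradients then have a common Lipschitz constant below $L$, and so close to 1 that (4.9) holds. In particular, every run converges. The only candidate for a silent subspace at the saddle is the $r$-axis, and $H_3$ does not preserve it.

Start at $(1,0)$. Let $E_j$ be the event that the first $j$ epochs draw only index 1 and the next draws only index 2. In that last epoch, if $\chi=0$, the iterates are
$$\big((2-(1+\eta)^k)(1-\eta)^{jm},\ 0\big),\qquad0\le k\le m,$$
so the epoch ends exactly at the saddle.

Restrict $j$ to the multiples of a large integer, so that the ranges of these points for $k<m$ are disjoint. Let $\chi$ equal a small constant $a_j>0$ near the point with $k=m-1$, and vanish near those with $k<m-1$. If the $a_j$ decrease fast enough, $\chi$ is smooth with small $C^2$ norm.

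On $E_j$, the epoch now ends at $(0,-\eta a_j)$, where $f<f(0)$. Whatever the later samples, the run converges to a minimizer, and $|t^k|\le C^ka_j$ for all $k$.

For large $k$, let $j(k)$ be the largest admissible $j$ with $\mathbb P(E_j)\ge2\varepsilon_k$. Since $j(k)\to\infty$, we can also require $a_{j(k)}\le C^{-k}$ for all these $k$. Then $\|x^k-x^\infty\|\ge\sqrt3-1>1/2$ on $E_{j(k)}$, which proves (ii). ∎

## 5. Application to the graph-guided fused LASSO

The model considered in [9] has
$$f_i(x)=\frac1{1+\exp(b_ia_i^\top x)}+\frac{\gamma_2}2\|x\|^2,\qquad g=\gamma_1\|\cdot\|_1,$$
with $\gamma_1,\gamma_2>0$. We assume that $A$ has full row rank. For an edge–vertex incidence matrix, this means that the graph is a forest.

**Corollary 1.** *For almost every $p\in\mathbb R^d$, the model with components $f_i(x)-\langle p,x\rangle$ satisfies Assumption 1. With the parameters of Theorem 2, for any $s\in(0,2)\setminus\{1\}$, Algorithm 1 then converges linearly in expectation to a local minimizer from almost every start.*

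*Proof.* Parts (a) and (b) of Assumption 1 are clear. For (c) and (d), we use the classical genericity argument of [23]. For a set $S$ of rows and a sign vector $\sigma$ on its complement, define
$$\Theta(x,\mu)=\nabla f(x)+A_S^\top\mu+\gamma_1A_{S^c}^\top\sigma$$
on the $d$-dimensional space $\ker A_S\times\mathbb R^S$. By Sard's theorem, almost every $p$ is a regular value of all these maps. Almost every $p$ also avoids the images of the hyperplanes $\mu_i=\pm\gamma_1$.

A stationary pair solves $\Theta(x,-\lambda_S)=p$, where $S$ and $\sigma$ are the zero set and the signs of $Ax$. For the chosen $p$, strict complementarity holds, which gives (d).

Near this pair, the second vector in $\mathcal R$ has entries $(Ax)_i$ for $i\in S$ and $(\lambda_i+\gamma_1\sigma_i)/\beta$ otherwise. The residual is thus comparable to the norm of a smooth map. Its derivative is nonsingular because $D\Theta$ is. Hence the stationary pairs are isolated and (c) holds. ∎

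**Remark 3.** For $\gamma_1=0$, the condition of Theorem 4 has a simple form. The component Hessians at $z$ are $c_ia_ia_i^\top+\gamma_2I$, with $c_i\ne0$ unless $a_i^\top z=0$. At a nondegenerate saddle, a silent subspace would be a proper subspace that contains, or is orthogonal to, each $a_i$ with $c_i\ne0$. None exists if these data vectors span $\mathbb R^d$ and cannot be split into two mutually orthogonal nonempty groups.

## 6. Conclusions

In this paper, we determined what a local error bound implies in expectation for variance-reduced methods. In the worst case, it adds nothing to the summability of the squared residuals. Under Assumption 1 and suitable parameters, the inertial stochastic Bregman ADMM nevertheless converges linearly in expectation from almost every start.

For SVRG and SARAH, we found the exact stepsize thresholds for this property and for its counterpart from every start. Below them, Lemma 6 shows that an epoch moves no farther than one full gradient step with stepsize $1/L$. Thus a local error bound cannot guarantee a linear rate in expectation at the stepsizes that make variance reduction faster than gradient descent.

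Several questions remain open. Theorem 2 does not cover $s=1$, and the penalty required by its proof grows exponentially with $m$. The rates in the positive results are not explicit. Theorems 3 and 4 leave the threshold values themselves undecided, and the thresholds may be larger for analytic components.
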